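# Finite Precision Implies Exact Moment Matching for Nonresonant MIMO Polynomial Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The question of when an approximate nonlinear moment match is in fact exact is studied. A polynomial system of order $n^{\rm o}$ and a polynomial model of order $n$ are considered, both of degree at most $L$ and both nonresonant with a polynomial signal generator. It is shown that matching up to an explicit degree $\kappa^*$ forces matching in every degree. If the output map and the vector field of the generator have degrees at most $d$ and $dL$, then $\kappa^*=O(dL^{n^{\rm o}+n+1})$ for fixed orders. This threshold does not depend on the dimension of the generator, on the numbers of inputs and outputs, or on any coefficient. No valid threshold is smaller than $dL^{n^{\rm o}+1}$, and this is the true rate when the generator dynamics and the reduced state equation are linear. For bilinear models and linear generators the least threshold is of order $(n^{\rm o})^2$. Finally, on a bounded connected invariant neighborhood of the origin where the generator is recurrent and the steady states are uniformly exponentially stable, precision $\kappa^*$ makes the steady-state outputs coincide, even if their power series diverge.

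**Keywords:** Model Reduction, Moment Matching, Polynomial Nonlinear Systems, Center Manifold, Multiplicity Estimate

## 1. Introduction

Model reduction by moment matching replaces a system by a smaller one with the same steady-state response to a given signal generator [2]. For a nonlinear system this response is described by an invariance PDE, which can seldom be solved in closed form. Recent work includes polynomial approximation of its solution [8], constructions based on quadratic manifolds [17], and a definition of the moment that allows for non-unique solutions [18].

Huang and Astolfi [12] expand the moment of a polynomial system in a power series, a technique that comes from output regulation [13]. They construct models which reproduce the terms of degree at most $\kappa$, and call this matching *with precision of degree $\kappa$*. Exact matching consists of infinitely many such conditions, although the two models have finitely many coefficients. This suggests the question addressed here: *which precision guarantees that a match is exact?*

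For fixed dimensions and linear parts, the Hilbert basis theorem shows that some finite precision suffices. It gives no value, and it leaves open whether the value grows with the number of frequencies in the generator. The contributions of this paper are the following.

1. Under a nonresonance condition, an explicit sufficient precision is given. It depends only on the orders of the two models and on the degrees of the polynomials (Theorems 1 and 2). For rational data, the existence of an exact stable model of given order and degree is therefore decidable (Corollary 1).

2. For fixed orders, the dependence on the degrees is optimal when the generator dynamics and the reduced state equation are linear. For general models, the exponents of the upper and lower bounds differ by $n$. For bilinear models and linear generators, the least sufficient precision is determined up to an absolute constant factor (Theorem 3 and Section 6).

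3. Under recurrence and stability assumptions, the same finitely many coefficients force equality of the actual steady-state outputs. This holds on the whole connected region where the assumptions are valid, and the convergence of the series, which is assumed in [12], is not needed (Theorem 4).

Theorem 1 is a multiplicity estimate, and the closest earlier results belong to that subject. At a nonsingular point of a polynomial vector field, Gabrielov [11] and Binyamini [5] bound the order of vanishing of a polynomial along a trajectory, uniformly in the coefficients. At a singular point, Nesterenko [16] and Binyamini [4] treat an analytic invariant curve under the so-called D-property, and their bounds contain a constant attached to that curve. Zorin [21] gives related results for formal series. Zero tests for solutions of ordinary differential equations are also available [6, 7].

A moment lies outside this setting. It is defined on an invariant manifold of arbitrary dimension through a singular point, it may satisfy algebraic relations, and its order of vanishing is measured in the amplitude of the generator rather than in time. We use Nesterenko's descent, in the form with Samuel multiplicities given in [4]. The additional steps are a change of ground field, which removes the dimension of the generator, and Lemmas 2, 5 and 6, which replace the D-property by nonresonance.

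Section 2 fixes the setting and Section 3 proves the multiplicity estimate. Section 4 applies it to moment matching, and Section 5 passes from series to steady-state responses. Examples, including the lower bounds, are in Section 6, and open questions are in Section 7.

**Notation:** $\lambda(M)$ is the spectrum of the matrix $M$, and $\mathrm j=\sqrt{-1}$. The vector $v^{[l]}$ lists the monomials of degree $l$ in $v$. The order of a power series is the lowest degree of its terms, and the zero series has order $\infty$. For a prime ideal $Q$ of a ring $R$, the localization at $Q$ is $R_Q$.

## 2. Preliminary

The original system, the reduced-order model and the signal generator are

$$\dot x^{\rm o}=f^{\rm o}(x^{\rm o},u),\qquad y^{\rm o}=h^{\rm o}(x^{\rm o},u),\tag{1}$$

$$\dot x=f(x,u),\qquad y=h(x,u),\tag{2}$$

$$\dot v=s(v),\qquad u=\mathbf u(v).\tag{3}$$

Here $x^{\rm o}\in\mathbb R^{n^{\rm o}}$, $x\in\mathbb R^n$ with $n<n^{\rm o}$, $v\in\mathbb R^\sigma$, $u\in\mathbb R^m$ and $y^{\rm o},y\in\mathbb R^p$. All mappings are real polynomials that vanish at the origin. The Jacobians $\partial f^{\rm o}/\partial x^{\rm o}$, $\partial f/\partial x$ and $\partial s/\partial v$ at the origin are denoted by $A^{\rm o}$, $A$ and $S_1$.

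**Assumption 1 (Degrees).** For positive integers $L$ and $d$, the mappings $f^{\rm o},h^{\rm o},f,h$ have degree at most $L$, $\mathbf u$ has degree at most $d$, and $s$ has degree at most $dL$.

**Assumption 2 (Nonresonance).** No eigenvalue of $A^{\rm o}$ or $A$ belongs to the group $\Lambda$ of integer combinations of the eigenvalues of $S_1$.

**Remark 1.** If $\lambda(S_1)$ is purely imaginary, as in [12], Assumption 2 holds whenever $A^{\rm o}$ and $A$ are Hurwitz, or merely hyperbolic. Neither observability of the generator nor semisimplicity of $S_1$ is required.

### 2.1. Finite Precision and Exact Matching

**Lemma 1 ([12, 13, 18]).** *Under Assumption 2, the equation*

$$\frac{\partial\mathbf x}{\partial v}\,s(v)=f(\mathbf x(v),\mathbf u(v))\tag{4}$$

*has a unique formal solution $\mathbf x(v)=\sum_{l\ge1}\mathbf X_lv^{[l]}$. The same holds for system (1).*

Indeed, once the lower coefficients are known, $\mathbf X_l$ solves a Sylvester equation whose operator has its eigenvalues in $\Lambda-\lambda(A)$. The moment of (2) is the formal series

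$$\mathbf y(v)=h(\mathbf x(v),\mathbf u(v))=\sum_{l\ge1}\mathbf Y_lv^{[l]},$$

and $\mathbf y^{\rm o}$ and $\mathbf Y^{\rm o}_l$ are defined in the same way.

**Definition 1.** Model (2) matches the moment of (1) *with precision of degree $\kappa$* if $\mathbf Y_l=\mathbf Y_l^{\rm o}$ for all $l\le\kappa$. It matches *exactly* if this holds for all $l$.

### 2.2. The Error System

Set $z=(x^{\rm o},x)$ and $e=y^{\rm o}-y$. Then (1)–(3) take the form

$$\dot v=s(v),\qquad \dot z=F(z,v),\qquad e=H(z,v),\qquad z\in\mathbb R^N,\tag{5}$$

with $N=n^{\rm o}+n$. We study an arbitrary polynomial system (5), with $s,F,H$ vanishing at the origin, under the following conditions.

* **(E1)** $F$ and $H$ have degree at most $L$ in $z$. The mappings $s,F,H$ have degree at most $dL$ in $v$.
* **(E2)** The matrix $\mathcal A=\frac{\partial F}{\partial z}(0,0)$ has no eigenvalue in $\Lambda$.

Assumptions 1 and 2 imply (E1) and (E2). As in Lemma 1, there is a unique formal series $\mathbf z(v)$ with $\mathbf z(0)=0$ and $\frac{\partial\mathbf z}{\partial v}s=F(\mathbf z,v)$. We write $\mathbf e(v)=H(\mathbf z(v),v)$, and denote the derivative along (5) by

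$$\xi=\sum_i s_i\frac{\partial}{\partial v_i}+\sum_iF_i\frac{\partial}{\partial z_i}.$$

## 3. Order of Vanishing of the Matching Error

The aim of this section is to bound the order of $\mathbf e$ when $\mathbf e\neq0$. It suffices to treat one nonzero component. Throughout the section, (E1) and (E2) hold, $H$ is scalar and $\mathbf e\ne0$.

### 3.1. Separation of Amplitude and Direction

Write $v=\varepsilon(1,w_2,\dots,w_\sigma)$ and regard the direction $w$ as part of the ground field:

$$\mathbb K=\mathbb R(w_2,\dots,w_\sigma),\qquad R=\mathbb K[\varepsilon,z],\qquad \mathfrak m=(\varepsilon,z_1,\dots,z_N).$$

The ring $R$ contains $\mathbb R[z,v]$ and has dimension $N+1$, whatever the value of $\sigma$. For an integer $D$, let $R_{\le D}$ consist of the elements of degree at most $dD$ in $\varepsilon$ and at most $D$ in $z$. Then $H\in\mathfrak m\cap R_{\le L}$.

Since $s(0)=0$, the expressions

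$$\frac{\xi\varepsilon}{\varepsilon}=\frac{s_1}{\varepsilon},\qquad \xi w_i=\frac{s_i-w_is_1}{\varepsilon}\tag{6}$$

are polynomials in $(w,\varepsilon)$, of degree less than $\deg s$ in $\varepsilon$. Hence $\xi$ is a derivation of $R$, in general not $\mathbb K$-linear, and it preserves every $\varepsilon^r\mathbb K[\varepsilon]$. It therefore acts on $\mathbb K[[\varepsilon]]$ without lowering orders.

For $g\in R$, let $\bar g\in\mathbb K[[\varepsilon]]$ be obtained by substituting $\mathbf z$ for $z$, and let $\operatorname{ord}g$ be the order of $\bar g$. In particular, $\operatorname{ord}H$ is the order of $\mathbf e$. The invariance equation gives $\overline{\xi g}=\xi\bar g$. Thus

$$\operatorname{ord}\xi g\ge\operatorname{ord}g,\qquad \xi R_{\le D}\subset R_{\le D+L}.\tag{7}$$

For an ideal $P$, set $\operatorname{ord}P=\min_{g\in P}\operatorname{ord}g$. If $H\in P\subset\mathfrak m$, this number is finite and positive.

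### 3.2. Key Lemmas

The first lemma exploits nonresonance. It does not use (E1).

**Lemma 2.** *Let $M\subset R$ be a $\mathbb K[\varepsilon]$-module with $\xi M\subset M$. For every $g\in M$ and $j\ge1$ there is $g_0\in M$ such that*

$$\operatorname{ord}(g_0-g)\ge j,\qquad \operatorname{ord}\frac{\partial g_0}{\partial z_i}\ge j\quad(i=1,\dots,N).$$

*Proof.* Choose a nonzero $a\in\mathbb R[w]$ and $r\ge0$ such that $G=a\varepsilon^rg\in\mathbb R[z,v]$. Put $\zeta=z-\mathbf z(v)$, so that $\mathbb R[[z,v]]=\mathbb R[[\zeta,v]]$. The invariance equation gives

$$\xi\zeta\equiv\frac{\partial F}{\partial z}(\mathbf z(v),v)\,\zeta \pmod{(\zeta)^2}.$$

Hence $\xi$ acts on the finite-dimensional quotient by $(\zeta)^2+(v)^{j+r}$, and it preserves the two summands of degrees zero and one in $\zeta$.

Filtering by the degree in $v$ shows that the eigenvalues of $\xi$ lie in $\Lambda$ on the first summand and in $\lambda(\mathcal A)+\Lambda$ on the second. These sets are disjoint by (E2). The projection onto the first summand is therefore $\phi(\xi)$ for some real polynomial $\phi$, and

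$$\phi(\xi)G\equiv G(\mathbf z(v),v)\pmod{(\zeta)^2+(v)^{j+r}}.$$

By (6), $\varepsilon^rM$ is stable under $\xi$. Thus $g_0=a^{-1}\varepsilon^{-r}\phi(\xi)G$ belongs to $M$. Setting $\zeta=0$ in the last congruence and in its $z$-derivatives gives the two estimates. ∎

The next two lemmas do not involve the dynamics. Their proofs use standard techniques and are given in the appendices.

**Lemma 3.** *Let $Q\subset R$ be a prime of height $c\ge1$ which is minimal over an ideal generated by elements of $R_{\le D}$. Then there are $g_1,\dots,g_c\in Q\cap R_{\le cD+N+2}$ which generate $QR_Q$.*

**Lemma 4.** *Let $Q\subset R$ be a prime of height $c\geq 1$, and let $g_1,\dots,g_c\in Q$ generate $QR_Q$. There are $\mathbb K$-linear coordinates $(\alpha,\beta)$ on the $(\varepsilon,z)$-space, with $\alpha=(\alpha_1,\dots,\alpha_c)$, and an element $q\in R$, such that $\Delta=\det(\partial g_i/\partial\alpha_j)$ satisfies*

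$$\Delta\notin Q,\qquad q-\Delta\in Q,\qquad qQ\subset(g_1,\dots,g_c).$$

We now show that if an invariant variety has high contact with the graph of $\mathbf z$ without containing it, then this Jacobian also vanishes to high order on the graph.

**Lemma 5.** *In the setting of Lemma 4, suppose that $H\in Q\subset\mathfrak m$ and $\xi Q\subset Q$. Then $\operatorname{ord}(\varepsilon\Delta^2)\ge\operatorname{ord}Q$.*

*Proof.* Let $k=\operatorname{ord}Q$. Lemma 2, with $M=Q$ and $j=k+1$, gives $g_0\in Q$ of order exactly $k$ whose $z$-derivatives have order greater than $k$. The chain rule for $d\bar g_0/d\varepsilon$ gives $\operatorname{ord}(\partial g_0/\partial\varepsilon)\ge k-1$. Hence every $\partial g_0/\partial\alpha_j$ has order at least $k-1$.

By Lemma 4, $qg_0=\sum_{i=1}^c b_ig_i$ with $b_i\in R$. Differentiation yields

$$\sum_{i=1}^cb_i\frac{\partial g_i}{\partial\alpha_j}
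=q\frac{\partial g_0}{\partial\alpha_j}+g_0\frac{\partial q}{\partial\alpha_j}-\sum_{i=1}^cg_i\frac{\partial b_i}{\partial\alpha_j}.$$

The right-hand side has order at least $k-1$. Cramer's rule then gives $\operatorname{ord}(b_i\Delta)\ge k-1$ for each $i$.

It follows that $\Delta qg_0=\sum_i(b_i\Delta)g_i$ has order at least $2k-1$, so $\operatorname{ord}(\Delta q)\ge k-1$. Since $\Delta^2-\Delta q\in Q$, also $\operatorname{ord}\Delta^2\ge k-1$. ∎

Define

$$D_1=L+N+2,\qquad D_{j+1}=4j^2D_j=(2^jj!)^2D_1.\tag{8}$$

**Lemma 6.** *Let $P$ be a prime of height $c\le N$ with $H\in P\subset\mathfrak m$. Then there is $g\in R_{\le D_{c+1}}$ such that $g\notin P$ and $\operatorname{ord}g\ge\operatorname{ord}P$.*

*Proof.* If $\varepsilon\in P$, then $\operatorname{ord}P=1$. Since $P\ne\mathfrak m$, some $z_i$ lies outside $P$, and $g=z_i$ works.

Let $\varepsilon\notin P$, and suppose for a contradiction that

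$$g\in R_{\le D_{c+1}}\ \text{ and }\ \operatorname{ord}g\ge\operatorname{ord}P\quad\Longrightarrow\quad g\in P.\tag{9}$$

Let $I_j$ be the ideal generated by $P\cap R_{\le D_j}$. We prove, for $j=1,\dots,c+1$, that every prime between $I_j$ and $P$ has height at least $j$. For $j=c+1$ this is absurd, since $P$ is such a prime.

The claim holds for $j=1$ because $0\neq H\in I_1$. Assume it for some $j\le c$, and suppose that a prime $Q$ with $I_{j+1}\subset Q\subset P$ has height at most $j$. Then $Q$ has height $j$ and is minimal over $I_j$. By Lemma 3, $QR_Q$ has generators $g_1,\dots,g_j\in Q\cap R_{\le D'}$, where $D'=jD_j+N+2$. Since $D'+L\le(j+1)D_j$, we have

$$D'+L\le D_{j+1},\qquad 2jD'+1\le D_{j+1}.\tag{10}$$

By (7), (9) and (10), each $\xi g_i$ lies in $P\cap R_{\le D_{j+1}}\subset Q$. Thus $\xi$ preserves $QR_Q$, and hence $Q$.

Lemma 5 now gives $\operatorname{ord}(\varepsilon\Delta^2)\ge\operatorname{ord}Q\ge\operatorname{ord}P$. The derivatives $\partial/\partial\alpha_i$ are $\mathbb K$-linear combinations of the derivatives in $\varepsilon$ and $z$, so they preserve $R_{\le D'}$. Therefore $\varepsilon\Delta^2\in R_{\le 2jD'+1}$. By (9) and (10), $\varepsilon\Delta^2\in I_{j+1}\subset Q$. This is impossible, because $Q$ is prime and contains neither $\varepsilon$ nor $\Delta$. The induction is complete. ∎

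### 3.3. The Multiplicity Estimate

**Theorem 1.** *Suppose that system (5) satisfies (E1) and (E2). Then either $\mathbf e=0$, or the order of $\mathbf e$ is at most*

$$\kappa^*(N)=(N+1)\,dL\,(L+N+2)^N\prod_{j=1}^N(2^jj!)^2.\tag{11}$$

*Proof.* Let $k=\operatorname{ord}H<\infty$ and $\mathfrak g=\{g\in R:\operatorname{ord}g\ge k\}$. This ideal is generated by the $N+1$ elements $\varepsilon^k$ and $z_i-\mathbf z_i^{<k}$, where $\mathbf z^{<k}$ is the truncation of $\mathbf z$ below degree $k$. Moreover, $R/\mathfrak g\cong\mathbb K[\varepsilon]/(\varepsilon^k)$. For an ideal $P$ containing $H$, it follows that

$$P+\mathfrak g=\{g\in R:\operatorname{ord}g\ge\operatorname{ord}P\}.\tag{12}$$

We attach two numbers to each prime $P\subset\mathfrak m$.

* $\mu(P)$ is the Samuel multiplicity of $\mathfrak g$ on $R_{\mathfrak m}/PR_{\mathfrak m}$.
* $\deg P$ is the degree of the closure of $V(P)$ in $X=\mathbb P^1\times\mathbb P^N$, with respect to the very ample bundle $\mathcal B=\mathcal O(d,1)$.

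The ideal $\mathfrak g$ is a parameter ideal of colength $k$ in a regular local ring. Hence

$$\mu(0)=k,\qquad\deg(0)=(N+1)d,\qquad \mu(\mathfrak m)=\deg\mathfrak m=1.\tag{13}$$

Suppose that $P\neq\mathfrak m$ and that $g\in R_{\le D}$ lies in $P+\mathfrak g$ but not in $P$. Let $P'_i$ be the minimal primes of $P+(g)$ contained in $\mathfrak m$, and let $m_i$ be the length of $R/(P+(g))$ at $P_i'$. Each $P_i'$ has height one more than $P$.

Passing to the quotient by a parameter in $\mathfrak g$ does not decrease the Samuel multiplicity, and the multiplicity is additive over components [15, Theorems 14.7 and 14.9]. Also, $g$ is a section of $\mathcal B^D$, so Bézout's theorem applies [10, Section 2.5]. These facts give

$$\mu(P)\le\sum_im_i\,\mu(P_i'),\qquad\sum_im_i\deg P_i'\le D\deg P.$$

Consequently, for some $i$,

$$\frac{\mu(P)}{\deg P}\le D\,\frac{\mu(P_i')}{\deg P_i'}.\tag{14}$$

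Apply (14) first with $P=0$, $g=H$ and $D=L$. At each height $c=1,\dots,N$, apply it again with $D=D_{c+1}$ and the element provided by Lemma 6, which is admissible by (12). The process ends at $\mathfrak m$. By (13),

$$\frac{k}{(N+1)d}\le L\,D_2D_3\cdots D_{N+1}.$$

Substituting (8) proves the theorem. ∎

**Remark 2.** For fixed $N$, the bound is $O(dL^{N+1})$, and Section 6.1 shows that this rate is optimal for (5). The theorem also covers a nonresonant polynomial feedback loop driven by a polynomial exosystem. There it says that output regulation of order $\kappa^*(N)$, in the sense of [13], implies regulation of every order.

## 4. Exact Moment Matching from Finite Precision

### 4.1. Polynomial Models

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

1. *If model (2) matches the moment of (1) with precision of degree $\kappa^*(n^{\rm o}+n)$, then it matches exactly.*
2. *If, in addition, $s(v)=S_1v$ and $f(x,u)=Ax+Bu$, then precision of degree $\kappa^*(n^{\rm o})$ is sufficient.*

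*Proof.* For the first statement, apply Theorem 1 to the error system, for which $\mathbf e=\mathbf y^{\rm o}-\mathbf y$.

For the second, Eq. (4) decouples by degree, so $\mathbf x$ is a polynomial of degree at most $d$. Hence $\mathbf y$ is a polynomial of degree at most $dL$. Apply Theorem 1 with $z=x^{\rm o}$ and $H=h^{\rm o}(z,\mathbf u(v))-\mathbf y(v)$. ∎

The second statement covers the models with a linear state equation produced by Method I of [12], when the generator dynamics are linear. Note that $L$ bounds the degree of the reduced model too. A construction that raises this degree together with $\kappa$ need not ever reach the threshold.

**Corollary 1.** *Suppose that (1) and (3) have rational coefficients, $A^{\rm o}$ is Hurwitz and $\lambda(S_1)$ is purely imaginary. Given $n$ and a bound on the degrees of $f$ and $h$, it is decidable whether some real model (2) with $A$ Hurwitz matches exactly.*

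*Proof.* Choose $L$ and $d$ so that Assumption 1 holds for all candidate models. Take as unknowns the coefficients of $f,h$ and the matrices $\mathbf X_l,\mathbf X^{\rm o}_l$ for $l\le\kappa^*(n^{\rm o}+n)$. The Sylvester equations, the matching conditions up to this degree and the Routh–Hurwitz inequalities form a finite polynomial system. By Theorem 2, it has a real solution if and only if the required model exists. Real solvability is decidable by Tarski's theorem [20]. ∎

### 4.2. State-Affine Models

When the equations are affine in the state, the threshold is only quadratic in the order. The proof combines Lemma 2 with a determinant of the kind used in Shidlovskii's lemma; see [3].

**Theorem 3.** *Suppose that (5) satisfies (E2), that $F$ and $H$ are affine in $z$ and of degree at most $b$ in $v$, and that $\deg s\le b+1$. Then either $\mathbf e=0$, or its order is at most $b(N+1)(N+2)/2$.*

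*In particular, suppose that (1) and (2) are bilinear with linear outputs, that $s$ and $\mathbf u$ are linear, and that Assumption 2 holds. Then precision of degree $\binom{n^{\rm o}+n+2}{2}$ implies exact matching.*

*Proof.* Let $H$ be scalar, of finite order $k$. Each $H_i=\xi^iH$ is affine in $z$ and has order at least $k$. By (6), its degree in $\varepsilon$ is at most $(i+1)b$. Let $r\le N+1$ be the largest integer such that $H_0,\dots,H_{r-1}$ are independent over $\mathbb K(\varepsilon)$. Their span $W$ is stable under $\xi$.

We claim that $1\in W$. Otherwise, the affine functions in $W$ have a common zero $a\in\mathbb K(\varepsilon)^N$. For any $j>k$, Lemma 2 with $M=W\cap R$ gives $g_0\in W\cap R$ of order $k$ whose $z$-coefficients have order at least $j$. But

$$\bar g_0=\sum_i\frac{\partial g_0}{\partial z_i}\,(\mathbf z_i-a_i),$$

and the order of the right-hand side tends to infinity with $j$. This proves the claim.

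Form the $r\times(N+1)$ matrix of coefficients of $H_0,\dots,H_{r-1}$. It has rank $r$, while its $z$-columns have rank $r-1$ because $1\in W$. The constant column and a basis chosen among the $z$-columns give a nonzero minor $\Theta\in\mathbb K[\varepsilon]$.

Add the $z$-columns, with weights $\mathbf z_i$, to the constant column. This leaves $\Theta$ unchanged and turns that column into $(\bar H_0,\dots,\bar H_{r-1})^{\rm T}$. Hence

$$k\le\operatorname{ord}\Theta\le\deg_\varepsilon\Theta\le b(1+2+\dots+r).$$

The bilinear statement is the case $b=1$. ∎

### 4.3. Comparison of the Bounds

Table 1 compares these results with the lower bounds proved in Section 6. The least precision that implies exact matching throughout a class lies between the two entries of its row.

**Table 1.** Bounds on the least sufficient precision.

| Class, under Assumption 2 | Lower bound | Upper bound |
|---|---|---|
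| Polynomial models, under Assumption 1 | $dL^{n^{\rm o}+1}$ | $\kappa^*(n^{\rm o}+n)$ |
| The same, with $s$ and $f$ linear | $dL^{n^{\rm o}+1}$ | $\kappa^*(n^{\rm o})$ |
| Bilinear models, linear generator, $n^{\rm o}\ge4$ | $\lfloor n^{\rm o}/4\rfloor^2+1$ | $\binom{n^{\rm o}+n+2}{2}$ |

In the second row, the bounds agree up to a factor depending only on $n^{\rm o}$. In the third, they agree up to an absolute constant factor, since $n<n^{\rm o}$.

## 5. Equality of the Steady-State Responses

Equal Taylor series do not in general imply that two smooth functions agree, even near the origin, and moments need not be analytic (Section 6.3). For polynomial systems the implication is nevertheless valid under the following assumption.

**Assumption 3 (Steady State).** There is a bounded, connected, open set $\Omega\ni0$ with these properties.

1. $\Omega$ is forward invariant under (3). Each trajectory in $\Omega$ is recurrent, that is, $v(t_k)\to v(0)$ for some sequence $t_k\to\infty$.
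2. Eq. (4) and its counterpart for (1) have bounded $\mathscr C^1$ solutions $\pi$ and $\pi^{\rm o}$ on $\Omega$ which vanish at the origin.
3. The linearizations of the state equations along $\pi(v(t))$ and $\pi^{\rm o}(v(t))$ have transition matrices bounded by $Ce^{-\gamma(t-t')}$ for $t\ge t'\ge0$. The constants $C,\gamma>0$ do not depend on $v(0)\in\Omega$.

If $A^{\rm o}$ and $A$ are Hurwitz, the origin of (3) is Lyapunov stable and nearby points are Poisson stable, then the center manifold theorem provides such a set. However, $\Omega$ need not be small.

**Theorem 4.** *Suppose that Assumptions 1–3 hold and that model (2) matches the moment of (1) with precision of degree $\kappa^*(n^{\rm o}+n)$. Then*

$$h(\pi(v),\mathbf u(v))=h^{\rm o}(\pi^{\rm o}(v),\mathbf u(v))\qquad\text{for all }v\in\Omega.$$

*Proof.* Put $\Pi=(\pi^{\rm o},\pi)$. Let $Z\subset\mathbb C^{N+\sigma}$ be the common zero set of the components of $\xi^jH$, $j\ge0$. It is algebraic, and it is invariant under (5) because solutions are analytic in time. It suffices to show that the relatively closed set

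$$\Omega_1=\{v\in\Omega:(\Pi(v),v)\in Z\}$$

is all of $\Omega$.

*Step 1: a criterion for membership in $\Omega_1$.* The deviation $z-\Pi(v(t))$ obeys the linearized equation up to a uniformly quadratic remainder, also when $z$ is complex. By Assumption 3 and Gronwall's inequality, there is $\rho>0$ such that every initial deviation smaller than $\rho$ tends to zero. Along the recurrence times, $(z(t_k),v(t_k))$ then converges to $(\Pi(v(0)),v(0))$. Since $Z$ is closed and invariant,

$$v\in\Omega,\quad(z,v)\in Z,\quad\|z-\Pi(v)\|<\rho\quad\Longrightarrow\quad v\in\Omega_1.\tag{15}$$

*Step 2: small amplitudes.* By Theorem 2, $\mathbf e=0$. Thus the formal series $\mathbf z(v)$ satisfies the equations of $Z$, which reduce to finitely many by the Hilbert basis theorem. Artin's theorem [1] states that a finite system of analytic equations with a formal solution vanishing at the origin also has a convergent solution vanishing there. Applying (15) to that solution shows that $\Omega_1$ contains a neighborhood of $0$.

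*Step 3: continuation.* Let an open ball in $\Omega$ contain an interior point $v^{\rm a}$ of $\Omega_1$, and let $v^{\rm b}$ be any point of the ball. Put $v_\tau=v^{\rm a}+\tau(v^{\rm b}-v^{\rm a})$. Let $\tau_0\in(0,1]$ be maximal such that $v_\tau\in\Omega_1$ for all $\tau\in[0,\tau_0]$.

Consider the complex algebraic set $\{(z,\tau):(z,v_\tau)\in Z\}$. One of its finitely many irreducible components contains the points $(\Pi(v_\tau),\tau)$ for a strictly increasing sequence $\tau\to\tau_0$. This component contains $(\Pi(v_{\tau_0}),\tau_0)$, and the function $\tau$ is not constant on it.

A nonconstant polynomial function on an irreducible complex variety is an open map. Hence, for every $\tau$ near $\tau_0$, there is $z$ with $(z,v_\tau)\in Z$ and $\|z-\Pi(v_{\tau_0})\|<\rho/2$. By (15), $v_\tau\in\Omega_1$ for all real $\tau$ near $\tau_0$. This forces $\tau_0=1$, so the whole ball lies in $\Omega_1$.

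The interior of $\Omega_1$ is therefore nonempty, open and closed in the connected set $\Omega$. ∎

## 6. Examples

### 6.1. A Polynomial Chain

Take the generator $\dot v_1=-v_2$, $\dot v_2=v_1$, $u=(v_1^d,v_1)$, and the system

$$\dot x^{\rm o}_1=-x^{\rm o}_1+u_1^L,\qquad \dot x^{\rm o}_i=-x^{\rm o}_i+(x^{\rm o}_{i-1})^L\quad(2\le i\le n^{\rm o}),\qquad y^{\rm o}=(x^{\rm o}_{n^{\rm o}})^L.$$

The operator $\xi+1$ is invertible on the homogeneous polynomials in $v$ of each degree. Hence $\mathbf x_i^{\rm o}$ has order $dL^i$, and $\mathbf y^{\rm o}$ has order $dL^{n^{\rm o}+1}$.

The model $\dot x=-x$, $y=0$ thus matches with precision of degree $dL^{n^{\rm o}+1}-1$, but not exactly. This gives the first two lower bounds in Table 1. Taking $z=x^{\rm o}$ shows that the rate in Theorem 1 is optimal.

### 6.2. A Bilinear System

Take the same oscillator with $u=v$, and put $\omega=v_1+\mathrm jv_2$, so that $\dot\omega=\mathrm j\omega$. Let $r=\lfloor n^{\rm o}/4\rfloor\ge1$. Consider complex states $a_k,b_i$, for $1\le i,k\le r$, with

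$$\dot a_k=-2a_k+k\,\omega(1+a_k),\qquad
\dot b_i=-b_i+\omega\Big(b_{i+1}+\sum_{k=1}^rc_{ik}a_k\Big),$$

where $b_{r+1}=0$ and $y^{\rm o}=\operatorname{Re}b_1$. This is a real bilinear system of order $4r$ with a Hurwitz linear part. Decoupled stable states bring the order to $n^{\rm o}$.

The formal solution is a series in $\omega$ alone. Define $\gamma_l=\prod_{\nu=1}^l(2+\mathrm j\nu)^{-1}$ and the linear operator $\mathcal T\omega^{l-1}=\omega^l/(1+\mathrm jl)$. Then

$$a_k=\sum_{l\ge1}k^l\gamma_l\,\omega^l,\qquad b_1=\sum_{i,k}c_{ik}\,\mathcal T^ia_k.$$

For $l>i$, the coefficient of $\omega^l$ in $\mathcal T^ia_k$ is $k^{l-i}\gamma_l\,\psi_i(l)$, where

$$\psi_i(l)=\prod_{\nu=0}^{i-1}\frac{2+\mathrm j(l-\nu)}{1+\mathrm j(l-\nu)}.$$

Each $\psi_i$ has a pole that its predecessors lack, so the $\psi_i$ are linearly independent. The sequences $k^l$ are independent over the rational functions of $l$, as their growth rates differ. Hence the $r^2$ series $\mathcal T^ia_k$ are linearly independent.

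All these series have order at least two. Some nonzero choice of $(c_{ik})$ cancels the $r^2-1$ coefficients of degrees $2,\dots,r^2$. Then $\mathbf y^{\rm o}\ne0$, yet the model with zero output matches with precision of degree $r^2$. This gives the last lower bound in Table 1.

### 6.3. A Divergent Moment

Let $\dot\omega=\mathrm j|\omega|^2\omega$, $\dot a=-a+\omega(1+a)$ and $y^{\rm o}=\operatorname{Re}a$. The formal solution is the Taylor expansion of

$$a=\sum_{l\ge1}\omega^l\prod_{\nu=1}^l\big(1+\mathrm j\nu|\omega|^2\big)^{-1}.$$

As a series in $|\omega|^2$, the coefficient of the $l$-th harmonic has radius of convergence $1/l$. The Taylor series of the moment therefore converges in no neighborhood of the origin. Nevertheless, every generator trajectory is periodic or constant, and $A^{\rm o}=-I$. Theorem 4 thus applies, near the origin, to any polynomial model with $A$ Hurwitz.

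## 7. Conclusions and Future Works

For nonresonant polynomial systems, an explicit finite precision has been shown to imply exact moment matching, however many states the generator has. Under Assumption 3, the same precision gives equality of the steady-state outputs throughout the operating region. The threshold is necessarily exponential in the original order when $L\ge2$, and it is quadratic for bilinear models driven by linear generators.

Two quantitative questions remain open. For general reduced models, the optimal exponent of $L$ is only located between $n^{\rm o}+1$ and $n^{\rm o}+n+1$. For fixed $d$ and $L\ge2$, the bound (11) is $2^{O(N^2\log N)}$, whereas the lower bound is exponential in $N$. It would also be of interest to know whether Corollary 1 remains true without a prescribed bound on the degree of the model.

## Appendix A. Proof of Lemma 3

The use of vanishing theorems to find equations of low degree goes back to Esnault and Viehweg [9]. We need two published results. In both, $X$ is a smooth projective variety with canonical bundle $\omega_X$, and $\mathcal B$ is very ample.

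* *Nadel vanishing* [14, Section 9.4]. Let $\mathfrak a$ be a nonzero ideal sheaf with $\mathfrak a\otimes\mathcal B^D$ globally generated, and let $t>0$ be rational. Then the multiplier ideal $\mathcal J=\mathcal J(\mathfrak a^t)$ satisfies $H^i(X,\omega_X\otimes\mathcal B^r\otimes\mathcal J)=0$ for all $i>0$ and all integers $r>tD$.
* *Mumford's theorem* [14, Theorem 1.8.5]. A coherent sheaf $\mathcal F$ with $H^i(X,\mathcal F\otimes\mathcal B^{-i})=0$ for all $i>0$ is globally generated.

Both hold over $\mathbb K$, because $\mathbb K$ embeds in $\mathbb C$ as an abstract field and the constructions commute with field extension.

Take $X=\mathbb P^1\times\mathbb P^N$ and $\mathcal B=\mathcal O(d,1)$, so that $R_{\le D}=H^0(X,\mathcal B^D)$. Let $\mathfrak a$ be the ideal sheaf generated by the given elements, and let $V$ be the closure of $V(Q)$. Choose a log resolution $\eta:X'\to X$ of $\mathfrak a$ which dominates the blow-up of $V$. Write $\mathfrak a\mathcal O_{X'}=\mathcal O(-\sum a_EE)$ and $K_{X'/X}=\sum k_EE$. By definition,

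$$\mathcal J(\mathfrak a^t)=\eta_*\mathcal O_{X'}\Big(\sum_E(k_E-\lfloor ta_E\rfloor)E\Big)\subset\mathcal O_X.$$

Let $t$ be the minimum of $(k_E+1)/a_E$ over the divisors with $\eta(E)=V$. The blow-up of $V$ supplies such a divisor with $k_E=c-1$ and $a_E\ge1$. Hence $t\le c$.

A divisor whose image strictly contains $V$ has $a_E=0$, by the minimality of $Q$, and imposes no condition on elements of $R_Q$. A divisor with image $V$ requires vanishing to order $\lfloor ta_E\rfloor-k_E\le1$, with equality for at least one of them. The stalk of $\mathcal J$ at $Q$ is therefore $QR_Q$.

Since $\dim X=N+1$, the two cited results show that $\omega_X\otimes\mathcal B^{cD+N+2}\otimes\mathcal J$ is globally generated. So is $\omega_X^{-1}=\mathcal O(2,N+1)$, and hence so is $\mathcal B^{cD+N+2}\otimes\mathcal J$. Its sections lie in $Q\cap R_{\le cD+N+2}$ and generate $QR_Q$. As $R_Q$ is regular of dimension $c$, Nakayama's lemma shows that $c$ of them suffice. ∎

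## Appendix B. Proof of Lemma 4

This is a classical trace argument for complete intersections; compare [19]. By Noether normalization, choose linear coordinates $(\alpha,\beta)$ such that $T=R/Q$ is a finite extension of $\mathbb K[\beta]$. Let $a\in T^c$ be the image of $\alpha$.

The minimal polynomials of the $a_j$ over $\mathbb K(\beta)$ give $c$ elements of $Q$. Their Jacobian with respect to $\alpha$ is diagonal, and it is nonsingular modulo $Q$ because the characteristic is zero. These elements are combinations of $g_1,\dots,g_c$ in $R_Q$, so $\Delta\notin Q$.

Regard $R$ as a subring of $T[\alpha]$. Every element of $Q$ vanishes at $\alpha=a$. In particular,

$$(g_1,\dots,g_c)^{\rm T}=\Gamma(\alpha)\,(\alpha-a)$$

for some $c\times c$ matrix $\Gamma$ over $T[\alpha]$. Cramer's rule gives $(\det\Gamma)\,Q\subset(g_1,\dots,g_c)T[\alpha]$.

The field trace maps $T$ into the integrally closed ring $\mathbb K[\beta]$. Applied to coefficients, it defines an $R$-linear map $\operatorname{Tr}:T[\alpha]\to R$. Thus $q=\operatorname{Tr}(\det\Gamma)$ satisfies $qQ\subset(g_1,\dots,g_c)$.

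Finally, the class of $q$ in $T$ is $\sum_\tau\det\Gamma^\tau(a)$, where $\tau$ runs over the $\mathbb K(\beta)$-embeddings of the fraction field of $T$ in its algebraic closure. If $\tau$ is not the identity, then $\Gamma^\tau(a)(a-\tau a)=0$ with $a\ne\tau a$, so the corresponding term vanishes. For the identity, $\Gamma(a)$ is the Jacobian matrix of $(g_1,\dots,g_c)$ modulo $Q$. Hence $q-\Delta\in Q$. ∎
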